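# THE ROBUSTNESS EXPONENT OF SPARSE MULTICLASS FEATURE SELECTION WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-based feature selection minimizes a convex fidelity loss of linear scores under an $\ell_{2,0}$-constraint. We ask how robust to wrong labels such a model can be made by the choice of the loss. We study global optima of the population problem, for convex losses that are bounded below. Except for a fraction $\eta$, the labels follow a linear $c$-class rule on $K$ isotropic log-concave features, and the other features are arbitrary. A loss has exponent $\alpha$ if the worst-case classification error of the selected features decays like $\eta^\alpha$. Among losses with one score per class that treat the classes symmetrically, the best exponent is exactly $2^{1-c}$. The $\ell_{2,1}$-loss has exponent $0$. For arbitrary losses with $q\ge c-1$ scores, the best exponent is $2^{-r}$, where $r$ is of order $1+c^2/q$ up to a logarithmic factor. Thus $\Theta(c^2)$ scores are necessary and sufficient for an exponent bounded away from zero. The largest possible exponent is $1/2$, and it is attained if and only if $q\ge\binom c2$.

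**Keywords.** Feature selection; $\ell_{2,0}$-norm constraint; Convex loss; Label noise; Multiclass classification.

## 1. INTRODUCTION

A supervised feature selection method is useful if a good classifier can be built from the few features that it keeps. Training labels are seldom all correct, so one wants this property to survive a small fraction of wrong labels.

Embedded methods select features by fitting a matrix $W$ with few nonzero rows. Nie et al. [2] proposed the $\ell_{2,1}$-loss in place of the squared loss in order to limit the influence of outliers. Cai et al. [3] combined this loss with an $\ell_{2,0}$-constraint. An, Dong and Qin [1] used the loss, the constraint and an $\ell_{2,1}$-regularizer together, and gave an exact penalty reformulation of the resulting problem. In these models, sparsity comes from the constraint or the regularizer, and robustness is expected from a convex fidelity loss. The selected features are then judged by the accuracy of a classifier trained on them.

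This leads to a question that does not depend on the optimization method. *If the constrained problem is solved exactly, how good are the selected features, and which convex loss makes them best?*

For two classes, the limits of convex losses in classification are well studied. Random label noise defeats convex potentials on general distributions [6], and the hinge loss gives essentially the best margin-based guarantee among convex losses [7]. For log-concave features and a fraction $\eta$ of wrong labels, convex risk minimization achieves an error of about $\sqrt\eta$ [8]. This rate is sharp for the logistic loss on well-behaved distributions [9].

For $c$ classes, a convex loss needs $c-1$ scores to be calibrated for the classification error [10]. Consistency without noise is studied in [11], and the expressive power of several multiclass reductions is compared in [12]. The closest work is that of Diakonikolas, Iakovidis and Ma [13]. They identify an obstruction for the multiclass perceptron on Gaussian data, and they obtain a polynomial-time robust learner by fitting one separator for each pair of classes. To our knowledge, no earlier result determines how the noise tolerance of all convex losses depends on the number of classes or on the number of scores.

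**Paper's Contributions:** The results concern global optima of the population problem and convex losses that are bounded below. Up to label noise, the labels follow a linear rule on isotropic log-concave relevant features. The other features are arbitrary, except in the last item.

- For class-symmetric losses with $c$ scores, the best robustness exponent is exactly $2^{1-c}$. For every such loss, a fraction of wrong labels that is doubly exponentially small in $c$ can force an error that is only polynomially small in $c$.
- For arbitrary losses with $q$ scores, we determine the logarithm of the best exponent up to a factor of order $\log(2+c^2/q)$. The exponent is positive exactly when $q\ge c-1$, and it equals $1/2$ exactly when $q\ge\binom c2$. A family of polynomial hinge losses covers the range between these thresholds.
- The $\ell_{2,1}$-loss, its Nesterov smoothing and the squared loss have exponent $0$.
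- If all features are jointly Gaussian, the squared loss selects features whose error is nearly linear in $\eta$. So the lower bounds need features that are not jointly Gaussian.

Several ideas in the proofs come from earlier work. The comparison of a convex loss with a hinge is in the spirit of [7], and the binary case of our upper bound is the soft-margin argument of [8]. The approximation of tree classifiers by linear rules appears in [12]. Repeated squaring is also the source of the exponents $2^{-r}$ in Sturm's error bounds for linear matrix inequalities [14]. Lemma 3.1 adapts Karger's sampling argument for matroids [15], and Section 5 uses squared polynomials as in the construction of neighborly polytopes [16].

**Notation:** We write $[c]=\{1,\dots,c\}$ with $c\ge2$, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. Logarithms are natural. The standard basis vectors are $\mathbf e_k$. For a matrix $W$, $\|W\|_{2,1}$ is the sum of the Euclidean norms of its rows and $\|W\|_{2,0}$ is the number of its nonzero rows. The subvector of $x$ indexed by $T$ is $x_T$. For a real random variable $g$, we put $\|g\|:=(\mathbb Eg^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change from line to line.

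**Paper's organization:** Section 2 defines the model and states the main theorems. Section 3 extracts a combinatorial structure from an arbitrary convex loss. Section 4 turns this structure into lower bounds on the error. Section 5 proves the upper bounds, and Section 6 treats jointly Gaussian features.

## 2. PROBLEM FORMULATIONS

For a training matrix $X\in\mathbb R^{n\times m}$ and a one-hot label matrix $Y\in\{0,1\}^{m\times c}$, the model of [1] is

$$\min_W\ \|X^\top W-Y\|_{2,1}+\gamma\|W\|_{2,1}\quad\text{subject to}\quad\|W\|_{2,0}\le K.\tag{2.1}$$

An instance of class $k$ with score vector $p$ contributes $\|p-\mathbf e_k\|_2$ to the loss. We allow any convex function in this place, and any number of scores.

**Definition 2.1.** A *loss with $q$ scores* is a family $L=(L_1,\dots,L_c)$ of convex functions $L_k:\mathbb R^q\to\mathbb R$ that are bounded below. After subtracting constants, we assume that $\inf L_k=0$. Put

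$$\Delta_{kl}:=\inf_p\,[L_k(p)+L_l(p)],\qquad\Delta:=\min_{k\ne l}\Delta_{kl}.$$

The loss is *separating* if $\Delta>0$. It is *symmetric* if $q=c$ and $L_{\pi(k)}(\pi p)=L_k(p)$ for every permutation $\pi$ of $[c]$, where $(\pi p)_{\pi(j)}=p_j$.

The $\ell_{2,1}$-loss, its smoothing in [1], the squared loss and the multinomial logistic loss are symmetric and separating. So is the Crammer–Singer loss [4],

$$L_k(p)=\max_{l\ne k}\,(1-p_k+p_l)_+.\tag{2.2}$$

Output codes and one-versus-one schemes [5] give losses with other values of $q$.

For a random pair $(x,y)\in\mathbb R^n\times[c]$ and $\gamma\ge0$, we consider the population form of (2.1) with a free bias:

$$\min_{W\in\mathbb R^{n\times q},\,b\in\mathbb R^q}\ \mathbb E\,L_y(W^\top x+b)+\gamma\|W\|_{2,1}\quad\text{subject to}\quad\|W\|_{2,0}\le K.\tag{2.3}$$

For $T\subset[n]$, let $V(T)$ be the infimum of this objective when the rows of $W$ outside $T$ are zero. We call $T$ *optimal* if it minimizes $V$ among the sets of size at most $K$. The row support of every solution of (2.3) is optimal, and so is that of every sufficiently accurate approximate solution. The quality of a set of features is

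$$\operatorname{err}(T):=\inf_h\ \mathbb P\big(h(x_T)\ne y\big),$$

where $h$ ranges over all measurable classifiers. A lower bound on $\operatorname{err}(T)$ therefore applies to whichever classifier is trained after the selection.

**Definition 2.2.** The class $\mathscr P(K,\eta)$ consists of the laws of $(x,y)$, in any dimension $n$, for which there are a set $S$ of $K$ features and pairwise distinct affine functions $\ell_1,\dots,\ell_c$ of $x_S$ such that

(i) $x_S$ is log-concave with mean zero and identity covariance;

(ii) $\mathbb P(y\ne f)\le\eta$, where $f:=\operatorname{argmax}_k\ell_k(x_S)$.

In particular, $\operatorname{err}(S)\le\eta$. Nothing is assumed about the features outside $S$. Define

$$\mathscr E_L(K,\eta):=\inf_{\gamma\ge0}\ \sup_{\mathscr P(K,\eta)}\ \max_{T\text{ optimal}}\operatorname{err}(T).$$

The *robustness exponent* $\alpha(L)$ is the supremum of all $\alpha\ge0$ such that $\mathscr E_L(K,\eta)=O(\eta^\alpha)$ as $\eta\to0$, for every fixed $K$. Let $\alpha(c,q)$ be the supremum of $\alpha(L)$ over all losses with $q$ scores.

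A loss that is not separating has exponent $0$. Indeed, suppose that $\Delta_{kl}=0$, and let $y$ be $k$ or $l$ according to the sign of one Gaussian feature. Then the empty set is optimal and has error $1/2$.

**Theorem 2.1.** *Let $0<\eta<1$ and $\gamma\ge0$.*

(i) *For every symmetric separating loss there is a law in $\mathscr P(K,\eta)$, with $K=c$, $n=2c$, Gaussian $x_S$ and equally likely labels, for which every optimal set $T$ satisfies*
$$\operatorname{err}(T)\ge\frac{\eta^{2^{1-c}}}{Cc^8}.$$

(ii) *For the loss (2.2), every $K$ and every law in $\mathscr P(K,\eta)$, every optimal set $T$ satisfies*
$$\operatorname{err}(T)\le Cc^5\Big(\eta\log\frac3\eta+\gamma\sqrt K\Big)^{2^{1-c}}.$$

*Consequently, the largest exponent of a symmetric loss is $2^{1-c}$.*

The constant in (i) does not depend on the loss, so it does not help to tune a symmetric loss to $\eta$. For $\eta=2^{-2^{c-1}}$, the lower bound is still $1/(2Cc^8)$.

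**Theorem 2.2.** *Let $q\ge1$ and $D:=\binom c2/q$.*

(i) *If $q\le c-2$, then $\alpha(c,q)=0$.*

(ii) *If $q\ge c-1$, then*
$$2^{-\lceil6D\rceil}\ \le\ \alpha(c,q)\ \le\ 2^{-\lceil D/(4+2\log_+D)\rceil}.$$

(iii) *If $q\ge\binom c2$, then $\alpha(c,q)=1/2$. Otherwise $\alpha(c,q)\le1/4$.*

(iv) *If some $L_k$ has bounded sublevel sets, then $\alpha(L)=0$. This applies to the loss in (2.1), to its Nesterov smoothing and to the squared loss.*

## 3. PAIRWISE SEPARATORS AND CHAINS

In this section we show that every separating loss dominates a hinge loss for each pair of classes. When $q$ is small, the linear forms in these hinge losses satisfy many linear relations. We arrange these relations in a long chain.

**Proposition 3.1.** *Let $L$ be separating. There are nonconstant affine functions $\psi_{kl}=-\psi_{lk}$ on $\mathbb R^q$ such that*

$$L_k(p)\ge\frac\Delta2\big(1-\psi_{kl}(p)\big)_+\quad\text{for all }k\ne l\text{ and all }p.\tag{3.1}$$

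*If $L$ is symmetric, one can take $\psi_{kl}(p)=\sigma(p_k-p_l)$ with a single number $\sigma\ne0$.*

*Proof.* Fix $k<l$. The finite convex function $L_k-\Delta/2$ dominates the finite concave function $\Delta/2-L_l$. By Fenchel duality [17, Theorem 31.1], some affine function lies between them. Write it as $-\frac\Delta2\psi_{kl}$, and put $\psi_{lk}:=-\psi_{kl}$. Since $L_k,L_l\ge0$, we obtain (3.1) for $(k,l)$ and for $(l,k)$. The function $\psi_{kl}$ is not constant because $\inf L_k=\inf L_l=0$.

Suppose that $L$ is symmetric, and let $\pi$ exchange $1$ and $2$. Then $-\psi_{12}\circ\pi$ satisfies the same two inequalities as $\psi_{12}$. So does their average, which is a multiple of $p_1-p_2$. Symmetry transfers this choice to all other pairs. □

We regard the pairs of classes as the edges of the complete graph on $[c]$. For an edge $e=\{k,l\}$, let $\nu_e\ne0$ be the gradient of $\psi_{kl}$. Its sign plays no role in this section. Given an ordering of the classes, let $\operatorname{top}(e)$ be the endpoint of $e$ that comes first.

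**Definition 3.1.** A *chain of depth $r$* consists of an ordering of the classes and nonempty sets of edges $F_1,\dots,F_r$ such that, for every $i<r$ and every $e\in F_i$,

$$\nu_e\in\operatorname{span}\{\nu_{e'}\mid e'\in F_{i+1},\ \operatorname{top}(e')\ne\operatorname{top}(e)\}.\tag{3.2}$$

A number $\Lambda\ge1$ is a *bound* for the chain if each relation (3.2) can be written with coefficients whose absolute values sum to at most $\Lambda$.

Every chain has a bound, and a single edge is a chain of depth $1$.

**Proposition 3.2.** *Let $L$ be separating.*

(i) *If $L$ is symmetric, there is a chain of depth $c-1$ with bound $2$.*

(ii) *If $q\le c-2$, there are chains of every depth.*

(iii) *If $q<\binom c2$, there is a chain of depth $2$.*

*Proof.* (i) Use the natural ordering, and let $F_i$ be the set of edges with top $c-i$. The identity $\psi_{kl}=\psi_{k-1,l}-\psi_{k-1,k}$ gives (3.2).

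(ii) The vectors of the $c-1$ edges $\{k,c\}$ are linearly dependent. Let $F$ be a minimal dependent set of these edges. Their tops are distinct in the natural ordering, so we can take $F_i=F$ for all $i$.

(iii) Some $\nu_e$ lies in the span of the other vectors. Put the endpoints of $e$ last in the ordering. Then no other edge has the same top as $e$. Let $F_1=\{e\}$, and let $F_2$ contain all other edges. □

For a general loss, we build the ordering in random blocks. Write $\operatorname{rk}G$ for the dimension of $\operatorname{span}\{\nu_e\mid e\in G\}$.

**Lemma 3.1.** *Let $d\ge1$ and $d':=d-4-2\log d>0$. Let $G$ be a nonempty set of edges with $|G|\ge d\operatorname{rk}G$. Then there are a set $B$ of endpoints of edges of $G$ and a nonempty set $G'\subset G$ such that*

(i) *no edge of $G'$ meets $B$, and $|G'|\ge d'\operatorname{rk}G'$;*

(ii) *for every $e\in G'$ and each endpoint $k$ of $e$, the vector $\nu_e$ is spanned by the vectors of those edges of $G$ that either avoid $k$ or join $k$ to $B$.*

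*Proof.* Let $H\subset G$ be minimal among the nonempty sets with $|H|\ge d\operatorname{rk}H$, and put $\rho:=\operatorname{rk}H\ge1$. By minimality,

$$|H\setminus H'|\ge d\,(\rho-\operatorname{rk}H')\quad\text{for all }H'\subset H.\tag{3.3}$$

Give each vertex of $H$ an independent exponential clock of rate $1$. Let $B_t$ be the set of vertices whose clocks have rung by time $t$. For a vertex $k$, let $Z_k(t)$ be the span of the vectors of those edges of $H$ that avoid $k$ or join $k$ to another vertex in $B_t$. Put

$$\delta_k(t):=\rho-\dim Z_k(t),\qquad\beta_k(t):=|\{e\in H\mid\nu_e\notin Z_k(t)\}|.$$

Each edge counted by $\beta_k(t)$ joins $k$ to a vertex whose clock has not rung. When one of these $\beta_k(t)$ clocks rings, $\delta_k$ decreases by exactly one. No other clock changes $\delta_k$. Moreover, (3.3) gives $\beta_k\ge d\delta_k$. Hence

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\delta_k(t)=-\mathbb E\beta_k(t)\le-d\,\mathbb E\delta_k(t).$$

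At time $t_0:=(\log d)/d$ we therefore have $\mathbb E\delta_k(t_0)\le\delta_k(0)/d$. Put $t_1:=t_0+1/d$. Since $\beta_k$ is nonincreasing,

$$\mathbb E\beta_k(t_1)\le d\int_{t_0}^{t_1}\mathbb E\beta_k(t)\,\mathrm dt\le d\,\mathbb E\delta_k(t_0)\le\delta_k(0).$$

Choose $\rho$ edges of $H$ with independent vectors. The number of these edges that contain $k$ is at least $\delta_k(0)$. Thus $\sum_k\delta_k(0)\le2\rho$.

Let $B:=B_{t_1}$. Let $G'$ consist of the edges $e\in H$ that do not meet $B$ and satisfy $\nu_e\in Z_k(t_1)$ for both endpoints $k$. Then (ii) holds, and

$$\mathbb E|G'|\ge\exp(-2t_1)\,d\rho-2\rho\ge(d-2dt_1-2)\rho=d'\rho.$$

For some outcome of the clocks, $|G'|\ge d'\rho>0$. Since $\operatorname{rk}G'\le\rho$, this proves (i). □

**Theorem 3.1.** *Every separating loss with $q$ scores has a chain of depth $r=\lceil D/(4+2\log_+D)\rceil$, where $D=\binom c2/q$.*

*Proof.* Put $d_i:=D-i(4+2\log_+D)$, so that $d_i>0$ for $i\le r-1$. For $i\le r-2$ we have $4<d_i\le D$, and hence $d_i-4-2\log d_i\ge d_{i+1}$. The set $G_0$ of all edges satisfies $|G_0|\ge d_0\operatorname{rk}G_0$. Repeated use of Lemma 3.1 gives nonempty sets

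$$G_0\supset G_1\supset\dots\supset G_{r-1},\qquad|G_i|\ge d_i\operatorname{rk}G_i,$$

together with vertex sets $B_1,\dots,B_{r-1}$. No edge of $G_i$ meets $B_1\cup\dots\cup B_i$. In particular, the sets $B_i$ are disjoint.

Order the classes by listing $B_1,\dots,B_{r-1}$ and then all remaining classes. Let $i\ge1$, $e\in G_i$ and $k=\operatorname{top}(e)$. By Lemma 3.1 (ii), $\nu_e$ is spanned by vectors of edges of $G_{i-1}$ that avoid $k$ or join $k$ to $B_i$. None of these edges has top $k$, because $B_i$ precedes $k$. Thus $F_j:=G_{r-j}$ defines a chain. □

## 4. LOWER BOUNDS FOR CONVEX FIDELITY LOSSES

Throughout this section, $L$ is separating and has a chain of depth $r$ with bound $\Lambda$. We number the classes according to the ordering of the chain. For $e=\{k,l\}$ with $k<l$, we write $\psi_e:=\psi_{kl}$ and take $\nu_e$ to be its gradient.

We will show that each step of the chain squares the size of the coefficients needed for a small loss. Large coefficients then make the wrong labels expensive.

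Let $S=[c]$, and let $x_S$ be standard Gaussian. Choose orthonormal vectors $u_1,\dots,u_{c-1}\in\mathbb R^c$ with $u_{c-1}=(1,\dots,1)^\top/\sqrt c$. Put

$$\xi_k:=\langle u_k,x_S\rangle-t_k,\qquad\text{where }t_k\ge0\text{ is defined by }\mathbb P(\xi_k>0)=\frac1{c-k+1}.$$

Let $f_0$ be the first $k$ with $\xi_k>0$, and let $f_0=c$ if there is none. Each class has probability $1/c$.

Fix $0<\eta<1$. Independently of $x_S$, draw $y$ uniformly from $[c]$ with probability $\eta/2$, and put $y=f_0$ otherwise. The linear rule with $\ell_k=R^{c-k}\xi_k$ for $k<c$ and $\ell_c=0$ converges to $f_0$ almost surely as $R\to\infty$. So the law belongs to $\mathscr P(c,\eta)$, whatever further features are added.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k<l$ and $\phi=a_0+\sum_{j=1}^{c-1}a_j\xi_j$. If*

$$\mathbb E\big[(1-\phi)_+\mathbf 1_{\{f_0=k\}}+(1+\phi)_+\mathbf 1_{\{f_0=l\}}\big]\le\lambda<\frac1{C_0c^3},$$

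*then $1\le C_0c^4\lambda a_k$, and $a_j^2\le C_0c^4\lambda a_k$ for every $j\in[c-1]\setminus\{k\}$.*

*Proof.* Write $\phi=a_k\xi_k+g$, where $g$ is independent of $\xi_k$. Let $\mathcal A$ be the event that $\xi_j\le0$ for all $j<l$ with $j\ne k$, and that $\xi_l>0$ if $l<c$. This event is independent of $\xi_k$ and has probability at least $1/c$. On $\mathcal A$, we have $f_0=k$ if $\xi_k>0$ and $f_0=l$ otherwise.

The Gaussian tail bound gives $\frac12\exp(-t_k^2/2)\ge1/c$. In particular $t_k\le c$, and the density of $\xi_k$ on $[-1/c,1/c]$ is at least $\kappa/c$ for an absolute constant $\kappa>0$. Pair the values $\xi_k=t$ and $\xi_k=-t$, and note that

$$(1-a_kt-g)_++(1-a_kt+g)_+\ge(1+|g|-a_kt)_+.$$

With $G:=1+\mathbb E[\,|g|\mid\mathcal A]$, Jensen's inequality gives

$$\lambda\ge\frac\kappa{c^2}\int_0^{1/c}(G-a_kt)_+\,\mathrm dt.$$

If $a_k\le cG$, the right side is at least $\kappa/(2c^3)$, which is excluded when $C_0\ge2/\kappa$. Hence $a_k>cG$, and the integral equals $G^2/(2a_k)$. We conclude that $G^2\le2c^2\lambda a_k/\kappa$.

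Given $\mathcal A$, the variables $\xi_j$ remain independent and have densities at most $c$. A random variable with such a density has mean distance at least $1/(4c)$ from every point. Therefore $G\ge\max\{1,|a_j|/(4c)\}$ for $j\ne k$. The lemma follows with $C_0=\max\{1,32/\kappa\}$. □

**Proposition 4.1.** *For every $\gamma\ge0$ we have $V(S)\ge\Delta\lambda_*/4$, where*

$$\lambda_*:=\frac{\eta^{2^{-r}}}{C_0c^4\Lambda^2}.$$

*If some $L_k$ has bounded sublevel sets, the same inequality holds with a number $\lambda_*\in(0,1]$ that does not depend on $\eta$ or $\gamma$.*

*Proof.* We may drop the regularizer. The component of $x_S$ orthogonal to $u_1,\dots,u_{c-1}$ is independent of $(\xi,y)$. By Jensen's inequality, it suffices to consider scores of the form $p=p_0+\sum_{j=1}^{c-1}\xi_jp_j$ with $p_j\in\mathbb R^q$. Put $\lambda:=4\,\mathbb EL_y(p)/\Delta$. We must show that $\lambda\ge\lambda_*$, so we may assume that $\lambda<1/(C_0c^3)$.

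By the construction of $y$,

$$\mathbb EL_y(p)\ge\frac12\mathbb EL_{f_0}(p)+\frac\eta{2c}\sum_{k=1}^c\mathbb EL_k(p).\tag{4.1}$$

By (3.1) and the first term of (4.1), each function $\phi_e:=\psi_e(p)$ satisfies the hypothesis of Lemma 4.1. The coefficient of $\xi_j$ in $\phi_e$ is $\langle\nu_e,p_j\rangle$. Writing $a(e):=\langle\nu_e,p_{\operatorname{top}(e)}\rangle$, we obtain

$$1\le C_0c^4\lambda\,a(e),\qquad\langle\nu_e,p_j\rangle^2\le C_0c^4\lambda\,a(e)\quad\text{for }j\in[c-1]\setminus\{\operatorname{top}(e)\}.\tag{4.2}$$

Put $\theta:=C_0c^4\Lambda^2\lambda$ and $A_i:=\max_{e\in F_i}a(e)$. Then $A_1\ge1/\theta$. For $e\in F_i$ with $i<r$, take the inner product of the relation (3.2) with $p_{\operatorname{top}(e)}$. The edges on its right side have tops different from $\operatorname{top}(e)$, so (4.2) gives $a(e)\le\sqrt{\theta A_{i+1}}$. Thus $A_{i+1}\ge A_i^2/\theta$, and by induction

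$$A_r\ge\theta^{-(2^r-1)}.$$

Next, (3.1) gives $L_k(p)+L_l(p)\ge\frac\Delta2|\phi_e|$ for $e=\{k,l\}$. The variable $\phi_e$ is Gaussian with standard deviation at least $a(e)$, so $\mathbb E|\phi_e|\ge a(e)/2$. The second term of (4.1) now yields $\eta A_r\le2c\lambda\le\theta$. Hence $\theta^{2^r}\ge\eta$, which is the first claim.

Suppose that $L_k$ has bounded sublevel sets. Being convex, it then grows at least linearly in $\|p\|_2$. Since $\lambda\le1$, inequality (4.1) bounds $\mathbb E[\|p\|_2\mathbf 1_{\{f_0=k\}}]$ by a constant that depends only on $L$. This expression is a norm on the finite-dimensional space of tuples $(p_0,\dots,p_{c-1})$. So the numbers $a(e)$ are bounded independently of $\eta$, and the first inequality in (4.2) bounds $\lambda$ from below. □

We now add competing features. They copy the recorded label, but they are missing on some instances of the last two classes.

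**Theorem 4.1.** *Let $\gamma\ge0$, and let $\lambda_*$ be either of the numbers in Proposition 4.1. One can add $c$ features to $x_S$ so that, for $K=c$, every optimal set $T$ satisfies*

$$\operatorname{err}(T)\ge\frac{\Delta}{\Delta_{c-1,c}}\cdot\frac{\lambda_*}{Cc^{7/2}}.$$

*Proof.* Put $\varepsilon:=\Delta\lambda_*/(8\Delta_{c-1,c})<1$. Toss an independent coin that shows heads with probability $\varepsilon$. For a number $\Gamma>0$, define

$$z:=\begin{cases}0,&\text{if the coin shows heads and }y\in\{c-1,c\},\\ \Gamma\mathbf e_y,&\text{otherwise.}\end{cases}$$

Let $x=(x_S,z)$, and let $S'$ be the index set of the $c$ coordinates of $z$.

For $\bar p_0,\dots,\bar p_c\in\mathbb R^q$, take $b=\bar p_0$ and give $z_k$ the row $(\bar p_k-\bar p_0)/\Gamma$. This shows that

$$V(S')\le\max_kL_k(\bar p_k)+\frac\varepsilon c\big[L_{c-1}(\bar p_0)+L_c(\bar p_0)\big]+\frac\gamma\Gamma\sum_k\|\bar p_k-\bar p_0\|_2.$$

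The infimum of the first two terms is $\varepsilon\Delta_{c-1,c}/c$. Choosing first the $\bar p_k$ and then $\Gamma$, we obtain

$$V(S')\le\varepsilon\Delta_{c-1,c}=\Delta\lambda_*/8<V(S).$$

So $S$ is not optimal. Since $|S|=K$, every optimal set $T$ omits some feature $j\in S$.

It remains to estimate the cost of this omission. Put $\tau:=c^{-2}$, and let $\mathcal B\subset\mathbb R^c$ be the set on which

$$\xi_i\le-\tau\ \ (i\le c-2),\qquad0<\xi_{c-1}\le\tau/\sqrt c,\qquad x_j\ge-1/\tau.$$

We have $\mathbb P(\xi_i\le-\tau)\ge(1-\tau)\mathbb P(\xi_i\le0)$, $\prod_{i\le c-2}\mathbb P(\xi_i\le0)=2/c$ and $t_{c-1}=0$. Therefore

$$\mathbb P(x_S\in\mathcal B)\ge\frac12\cdot\frac2c\cdot\frac\tau{3\sqrt c}-\exp(-c^4/2)\ge\frac1{6c^{7/2}}.$$

Let $w\in\mathcal B$ and $w':=w-\tau\mathbf e_j$. Then $f_0(w)=c-1$ and $f_0(w')=c$, and the Gaussian density at $w'$ is at least $\exp(-2)$ times that at $w$. A function $h$ of $x_{S\setminus\{j\}}$ is wrong at $w$ or at $w'$. Hence

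$$\mathbb P\big(h\ne f_0,\ f_0\in\{c-1,c\}\big)\ge\frac1{Cc^{7/2}}.$$

With probability at least $\varepsilon/2$, independently of $x_S$, the coin shows heads and the label is not redrawn. If in addition $f_0\in\{c-1,c\}$, then $y=f_0$ and $z=0$. On this event, a classifier based on $x_T$ is a fixed function of $x_{S\setminus\{j\}}$. Thus $\operatorname{err}(T)\ge\varepsilon/(Cc^{7/2})$. □

**Remark 4.1.** The scale $\Gamma$ serves only to make the regularizer negligible. For $\gamma=0$, the added features may be standardized without changing the conclusion.

## 5. UPPER BOUNDS VIA POLYNOMIAL HINGE LOSSES

In this section we construct losses for which only $\lceil(c-1)/s\rceil$ squarings occur, using fewer than $2cs$ scores.

Fix $1\le s\le c-1$ and put $q=c(2s-1)$. Identify $p\in\mathbb R^q$ with the coefficients of $c$ real polynomials $P_1,\dots,P_c$ of degree at most $2s-2$. Define

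$$L_k(p):=\max_{l\ne k}\big(1-\psi_{kl}(p)\big)_+,\qquad\psi_{kl}(p):=P_k(l)-P_l(k).\tag{5.1}$$

For $s=1$, this is the loss (2.2). The *pairwise hinge loss* is given by the same formula for $L_k$, with $q=\binom c2$ and with the numbers $\psi_{kl}=-\psi_{lk}$, $k<l$, as the coordinates of $p$.

For these losses, $L_k(p)<1$ holds for at most one $k$. Predicting that class shows that

$$\operatorname{err}(T)\le V(T)\le V(S)\quad\text{for every optimal set }T.\tag{5.2}$$

We use the following standard fact (see, e.g., [18]). Marginals of isotropic log-concave laws are isotropic and log-concave, and an isotropic log-concave density on $\mathbb R^2$ is at most $C\exp(-\|w\|_2/C)$. In particular, every affine function $g$ of $x_S$ and every event $\mathcal N$ of probability at most $\eta$ satisfy

$$\mathbb E\,|g|\mathbf 1_{\mathcal N}\le C\|g\|\,\eta\log(3/\eta).\tag{5.3}$$

**Lemma 5.1.** *Let $x_S$ be isotropic and log-concave. Let $g$ and $h$ be affine functions of $x_S$ with $\|h\|=1$. For every $M>0$,*

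$$\mathbb E\,(1+|g|-M|h|)_+\le C(1+\|g\|)^2/M.$$

*Proof.* Both functions are affine in an isotropic log-concave vector $w\in\mathbb R^2$. (If $K=1$, add an independent Gaussian coordinate.) Write $h=h_0+\langle a,w\rangle$, so that $|h_0|+\|a\|_2\ge1$.

For $j\ge1$ and $\tau>0$, the set $\{\|w\|_2\le j,\ |h|\le\tau\}$ has area at most $13\tau j^2$. This is clear if $\tau\ge1/4$. If $\tau<1/4$ and the set is nonempty, then $|h_0|\le j\|a\|_2+1/4$, and so $\|a\|_2\ge3/(8j)$. The set then lies in a rectangle with sides $2j$ and $16\tau j/3$.

Put $G:=1+\|g\|$. On the shell $j-1\le\|w\|_2<j$, the integrand is at most $2jG$, and it vanishes unless $|h|\le2jG/M$. This shell contributes at most $Cj^4\exp(-j/C)G^2/M$. Summing over $j$ completes the proof. □

**Theorem 5.1.** *Consider a law in $\mathscr P(K,\eta)$ with $0<\eta<1$. Put $\delta:=\eta\log(3/\eta)+\gamma\sqrt K$ and $r:=\lceil(c-1)/s\rceil$. For the loss (5.1), every optimal set satisfies*

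$$\operatorname{err}(T)\le C_{c,s}\,\delta^{2^{-r}},$$

*where $C_{c,s}$ depends only on $c$ and $s$, and $C_{c,1}\le Cc^5$. For the pairwise hinge loss, every optimal set satisfies $\operatorname{err}(T)\le Cc^2\sqrt\delta$.*

*Proof.* We may assume that $\delta\le1$. By (5.2), it suffices to construct scores that are affine in $x_S$ and have a small objective value. Put

$$\lambda:=\delta^{2^{-r}},\qquad A_i:=\lambda^{-(2^i-1)}\quad(0\le i\le r).$$

Then $A_{i-1}^2/A_i=\lambda$ and $A_r\delta=\lambda$.

*Step 1: a tree of classes.* Regard $\ell_1,\dots,\ell_c$ as points of a Hilbert space with norm $\|\cdot\|$. Let $U\subset[c]$ have at least two elements, and let $d_U$ be the diameter of $\{\ell_k\mid k\in U\}$. Project these points onto a line that realizes the diameter, and cut at the largest gap. This splits $U$ into two nonempty parts at distance at least $d_U/c$.

Starting from $[c]$ and repeating this operation, we obtain a binary tree with $c-1$ internal nodes. The *level* of an internal node $U$ is

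$$i(U):=\lceil(|U|-1)/s\rceil\in[r].$$

Let $U^+$ be the largest node that contains $U$ and has the same level. Then $|U^+\setminus U|\le s-1$. The polynomial

$$h_U(t):=\prod_{j\in U^+\setminus U}(t-j)^2$$

has degree at most $2s-2$. It vanishes on $U^+\setminus U$ and is at least $1$ on $U$. On $[c]$ it is at most $H:=c^{2s-2}$.

*Step 2: the scores.* Choose $k_U\in U$. Put $\ell_k^U:=(\ell_k-\ell_{k_U})/d_U$ for $k\in U$, and $\ell_k^U:=0$ otherwise. Summing over the internal nodes, define

$$P_k(t):=\sum_UA_{i(U)}\,h_U(k)\,h_U(t)\,\ell_k^U(x_S).$$

The coefficients of $P_k$ are affine in $x_S$, and

$$\psi_{kl}=\sum_UA_{i(U)}\,h_U(k)\,h_U(l)\,(\ell_k^U-\ell_l^U).\tag{5.4}$$

Fix $k\ne l$. Let $U_0$ be the smallest node that contains both classes, and let $i:=i(U_0)$. Nodes that contain neither class contribute nothing to (5.4). The others are of three kinds.

- A node that contains both classes contributes a positive multiple of $\ell_k-\ell_l$. The contribution of $U_0$ has norm at least $A_i/c$.
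- A node $U$ of level $i$ that contains exactly one of the classes contributes zero. Indeed, $U\subset U_0\subset U^+$, so $h_U$ vanishes at the other class.
- Every remaining node is contained in $U_0$ and has level at most $i-1$. Its contribution has norm at most $H^2A_{i-1}$.

Therefore $\psi_{kl}=Mh+g$, where

$$h=\frac{\ell_k-\ell_l}{\|\ell_k-\ell_l\|},\qquad M\ge A_i/c,\qquad\|g\|\le cH^2A_{i-1}.$$

*Step 3: the objective value.* We have $h\ge0$ on $\{f=k\}$. By Lemma 5.1,

$$\mathbb E\,(1-\psi_{kl})_+\mathbf 1_{\{f=k\}}\le Cc^3H^4A_{i-1}^2/A_i=Cc^3H^4\lambda.$$

Summing over $k$ and $l$ gives $\mathbb EL_f(p)\le Cc^5H^4\lambda$.

By (5.4), $\|\psi_{kl}\|\le cH^2A_r$. Since $L_y\le1+\sum_{k<l}|\psi_{kl}|$, inequality (5.3) shows that the event $\{y\ne f\}$ contributes at most $Cc^3H^2A_r\,\eta\log(3/\eta)$.

Each coordinate of $p$ has norm at most $C'A_r$, where $C'$ depends only on $c$ and $s$, and $C'=c$ for $s=1$. By isotropy,

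$$\gamma\|W\|_{2,1}\le\gamma\sqrt K\,\|W\|_F\le C'\sqrt q\,A_r\,\gamma\sqrt K.$$

Adding the three estimates and using $A_r\delta=\lambda$ proves the claim for (5.1).

For the pairwise hinge loss, take $\psi_{kl}=\delta^{-1/2}(\ell_k-\ell_l)/\|\ell_k-\ell_l\|$. The same three estimates, now with $g=0$, give $V(S)\le Cc^2\sqrt\delta$. □

**Remark 5.1.** The bound for $s=1$ also holds for the multinomial logistic loss $L_k(p)=\log\sum_l\exp(p_l-p_k)$. This loss is smaller than $\log2$ for at most one $k$. It is bounded by $\sum_{l\ne k}\log(1+\exp(-\psi_{kl}))$, and $\log(1+\exp(-t))=\mathbb E(\zeta-t)_+$ for a standard logistic variable $\zeta$. Lemma 5.1 can thus be applied with $g-\zeta$ in place of $g$ and averaged over $\zeta$. The remaining estimates change only by absolute constants.

*Proof of Theorem 2.1.* For a symmetric loss, all the numbers $\Delta_{kl}$ are equal. Part (i) follows from Proposition 3.2 (i) and Theorem 4.1. Part (ii) is Theorem 5.1 with $s=1$. □

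*Proof of Theorem 2.2.* For the upper bounds on the exponent, we need only consider separating losses. By Theorem 4.1, a chain of depth $r$ implies $\alpha(L)\le2^{-r}$. Proposition 3.2 (ii) therefore gives (i), and Theorem 3.1 gives the upper bound in (ii). Chains of depth $1$ and Proposition 3.2 (iii) give the upper bounds in (iii). Part (iv) follows from Theorem 4.1 with the second value of $\lambda_*$.

For the lower bounds on the exponent, take $\gamma=0$ and note that a loss may ignore some of its scores. The pairwise hinge loss completes (iii).

For (ii) with $q\ge c$, put

$$s:=\min\{c-1,\ \lfloor(q/c+1)/2\rfloor\}.$$

Then $c(2s-1)\le q$, and either $s=c-1$ or $s\ge q/(3c)$. In both cases $\lceil(c-1)/s\rceil\le\lceil6D\rceil$, and Theorem 5.1 applies.

Finally, the loss (2.2) depends only on differences of scores, so we may fix $p_c=0$. For $q=c-1$, this gives an exponent of at least $2^{1-c}\ge2^{-\lceil6D\rceil}$. □

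## 6. JOINTLY GAUSSIAN FEATURES

The competing features in Section 4 depend nonlinearly on the relevant ones. In this section we show that, when all features are jointly Gaussian, least squares on one-hot labels selects well for every covariance matrix.

**Theorem 6.1.** *Consider a law in $\mathscr P(K,\eta)$, $0<\eta<1$, for which $x$ is jointly Gaussian. For $L_k(p)=\|p-\mathbf e_k\|_2^2$ and $\gamma=0$, every optimal set satisfies*

$$\operatorname{err}(T)\le Cc^{3/2}\eta\sqrt{\log(3/\eta)}.$$

*Proof.* Write $x=\mathbb Ex+A\zeta$ with $\zeta$ standard Gaussian. Let $\Pi_T$ project onto the orthogonal complement of the rows of $A$ indexed by $T$. Put $M_y:=\mathbb E\,\zeta\mathbf e_y^\top$ and $M_f:=\mathbb E\,\zeta\mathbf e_f^\top$. Up to a constant independent of $T$, we have $V(T)=\|\Pi_TM_y\|_F^2$. Also $\Pi_SM_f=0$. For an optimal set $T$, it follows that

$$\|\Pi_TM_f\|_F\le2\|M_y-M_f\|_F\le C\eta\sqrt{\log(3/\eta)}.\tag{6.1}$$

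To see the last inequality, let $\eta_k$ be the probability that exactly one of $y$ and $f$ equals $k$. The $k$th column of $M_y-M_f$ has norm at most $C\eta_k\sqrt{\log(3/\eta_k)}$, while $\eta_k\le\eta$ and $\sum_k\eta_k\le2\eta$.

For $\beta>0$, let $g_k:=\exp(\beta\ell_k)/\sum_l\exp(\beta\ell_l)$. Taking gradients with respect to $\zeta$, put

$$\theta_k:=\Pi_T\nabla\ell_k,\qquad\omega_{kl}:=\beta\,\mathbb E[g_kg_l],\qquad m_k:=\Pi_T\mathbb E[\zeta g_k].$$

Then $\Pi_T\nabla g_k=\beta\sum_lg_kg_l(\theta_k-\theta_l)$. Gaussian integration by parts gives $m_k=\sum_l\omega_{kl}(\theta_k-\theta_l)$.

Given a vector $u$, let $\rho_k\in[c]$ be the position of $\langle u,\theta_k\rangle$ in increasing order, with ties broken arbitrarily. Then

$$\sum_{k<l}\omega_{kl}|\langle u,\theta_k-\theta_l\rangle|\le\sum_{k<l}\omega_{kl}(\rho_k-\rho_l)\langle u,\theta_k-\theta_l\rangle=\sum_k\rho_k\langle u,m_k\rangle\le c\sum_k|\langle u,m_k\rangle|.$$

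Averaging over a standard Gaussian $u$ yields $\sum_{k<l}\omega_{kl}\|\theta_k-\theta_l\|_2\le c\sum_k\|m_k\|_2$.

Pisier's inequality [19] states that $\mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\,\mathbb E\|\nabla g\|_2$ for a smooth Lipschitz function $g$ of a standard Gaussian vector. Applying it conditionally on $x_T$, we get

$$\sum_k\mathbb E\big|g_k-\mathbb E[g_k\mid x_T]\big|\le\sqrt{2\pi}\,c\sum_k\|m_k\|_2.$$

Let $\beta\to\infty$. The right side has limit at most $\sqrt{2\pi}\,c^{3/2}\|\Pi_TM_f\|_F$. The left side tends to $2\,\mathbb E[1-\sum_k\mathbb P(f=k\mid x_T)^2]$, which is at least twice the least error in predicting $f$ from $x_T$. Together with (6.1) and $\mathbb P(y\ne f)\le\eta$, this proves the theorem. □

## 7. CONCLUSIONS

We studied exact population solutions of $\ell_{2,0}$-constrained feature selection with convex losses that are bounded below, for log-concave relevant features and arbitrary other features. In this setting, the number of columns of $W$ limits the robustness to wrong labels that any loss can give. With one column per class, symmetric losses reach the exponent $2^{1-c}$ and no more. An exponent bounded away from zero needs a number of columns proportional to $c^2$, and $\binom c2$ columns give the best possible value $1/2$. Since the constraint acts on rows, these additional columns do not increase the number of selected features.

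The lower bounds concern global optima, so a better solver cannot remove them. The upper bounds make no claim about the cost of finding such optima. We do not know whether the factor $\log_+D$ in Theorem 2.2 (ii) can be removed.
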